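# A SHORT PROOF OF GEOMETRIC CONVERGENCE FOR EVERYWHERE-POSITIVE MARKOV CHAINS

Claude

*Autonomous unpublished manuscript*

## 0. Introduction

A Markov chain with a stationary distribution and a strictly positive transition density converges to equilibrium, but it may do so slowly. For Markov chain Monte Carlo one wants conditions under which the rate is geometric. Compactness of the transition operator is such a condition. Results of this kind were obtained for the Gibbs sampler by Schervish and Carlin (1992) and by Liu, Wong, and Kong (1995). The general statement, Theorem 1 below, is due to Baxter and Rosenthal (1995). Later work obtains spectral gaps under weaker hypotheses, by longer arguments (Hino, 2000; Gong and Wu, 2006; Glück, 2018). For convergence without a rate, see Forré (2026).

The shortest proofs of Theorem 1 that we know of begin by producing a function $f$ at which the operator attains its norm. Baxter and Rosenthal do this by weak compactness, and then show that the images of $f^+$ and $f^-$ overlap. In $L^2$ one can instead obtain $f$ from the spectral theory of compact operators, as in the theory of maximal correlation (Rényi, 1959).

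In Section 1 we show that no such $f$ is needed. The definition of a compact operator already supplies a limit of the *images* of a maximizing sequence. Testing against that limit proves the theorem in one line, display (2). The argument uses no weak topology and no spectral theory, and it also covers the more general $L^s$ version given by Baxter and Rosenthal. In Section 2 we shorten the proof of their second theorem, which does not assume compactness, and improve its constant.

The ingredients are classical. The plan of combining an extremal argument with cancellation of signs is that of Baxter and Rosenthal. The first steps of (2) are the usual reason why the adjoint of a compact operator attains its norm. The subtraction of a constant from the kernel in Section 2 goes back to Doeblin (see Cañizo and Mischler, 2021, Section 2). Our contribution is only the shorter route.

We begin with notation. Let $P$ be a Markov transition function on a measurable space $(\mathcal X,\mathcal B)$, with invariant probability measure $\pi$, and write

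$$\nu P(A)=\int P(x,A)\,\nu(dx),\qquad Ph(x)=\int h(y)\,P(x,dy).$$

Functions are real-valued, $\|\cdot\|_s$ is the norm of $L^s(\pi)$, and $\langle f,h\rangle=\int fh\,d\pi$. The total variation distance is $\|\nu-\pi\|=\sup_A|\nu(A)-\pi(A)|$.

Positivity enters the proof of Theorem 1 only through the strict form of a familiar inequality.

**Lemma 1.** *Let $1\le r<\infty$ and $h\in L^r(\pi)$. Then $\|Ph\|_r\le\|h\|_r$. The inequality is strict if $\pi\ll P(x,\cdot)$ for all $x$, and the sets $\{h>0\}$ and $\{h<0\}$ both have positive $\pi$-measure.*

**Proof.** By invariance $P(|h|^r)$ has integral $\|h\|_r^r$, so it is finite $\pi$-almost everywhere. Wherever it is finite, the triangle inequality and Jensen's inequality give

$$|Ph|^r\le (P|h|)^r\le P(|h|^r).$$

The first inequality is strict at $x$ if $P(x,\cdot)$ charges both $\{h>0\}$ and $\{h<0\}$. Now integrate with respect to $\pi$. ∎

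Let $\lambda$ be a σ-finite measure with the same null sets as $\pi$. Put $\varphi=d\pi/d\lambda$ and $d\mu=\varphi^{-1}d\lambda$. By invariance, $\nu\ll\pi$ implies $\nu P\ll\pi$. So if $f\in L^1(\lambda)$ and $d\nu=f\,d\lambda$, we may define $T_\lambda f=d(\nu P)/d\lambda$. Set $S=T_\pi$. By definition,

$$\langle Sf,h\rangle=\langle f,Ph\rangle \tag{1}$$

for $f\in L^1(\pi)$ and bounded measurable $h$. In particular $S$ preserves integrals and $\|Sf\|_1\le\|f\|_1$. Also $S1=1$.

**Corollary to Lemma 1.** *Let $1<s<\infty$ and $1/r+1/s=1$. If $f\in L^s(\pi)$, then $\|Sf\|_s\le\|f\|_s$, and (1) holds for all $h\in L^r(\pi)$.*

**Proof.** For bounded $h$, (1) and Lemma 1 give $|\langle Sf,h\rangle|\le\|f\|_s\|h\|_r$. The supremum over bounded $h$ with $\|h\|_r\le1$ gives the first claim. Both sides of (1) are then continuous in $h\in L^r(\pi)$, where the bounded functions are dense. ∎

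**Theorem 1** (Baxter and Rosenthal). *Assume that*

*(i) $P(x,dy)=p(x,y)\,\lambda(dy)$ for all $x$, where $p$ is jointly measurable and each $p(x,\cdot)$ is positive $\lambda$-almost everywhere, and*

*(ii) $T_\lambda$ is compact as an operator on $L^2(\mu)$.*

*Then*

*(a) for some $\alpha\in[0,1)$, all $f\in L^2(\mu)$ with $\int f\,d\lambda=0$ satisfy $\|T_\lambda f\|_{L^2(\mu)}\le\alpha\|f\|_{L^2(\mu)}$, and*

*(b) if $\nu$ is a probability measure and $\nu P^m$ has a $\pi$-density $u\in L^2(\pi)$, then*

$$\|\nu P^n-\pi\|\le\tfrac12\,\alpha^{n-m}\|u-1\|_2\qquad(n\ge m).$$

Without (ii), the decay is still geometric down to any prescribed level.

**Theorem 2** (Baxter and Rosenthal). *Assume (i), and fix $1<s<\infty$ and $\varepsilon>0$. Then some $\beta\in[0,1)$ has the following properties for all $n\ge1$.*

*(a) If $f\in L^s(\pi)$ has integral zero and $\|S^{n-1}f\|_1\ge\varepsilon\|f\|_s$, then $\|S^nf\|_1\le\beta^n\|f\|_1$.*

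*(b) If $\nu$ is a probability measure, $\nu P^m$ has a $\pi$-density $u\in L^s(\pi)$, and $\|\nu P^{m+n-1}-\pi\|\ge\varepsilon\|u-1\|_s$, then $\|\nu P^{m+n}-\pi\|\le\beta^n\|\nu P^m-\pi\|$.*

## 1. The Compact Case

This section contains the proof of Theorem 1. The point is that a nonzero limit of functions with integral zero takes both signs, so Lemma 1 applies with strict inequality.

First we pass from $\lambda$ to $\pi$. The map $f\mapsto f/\varphi$ is an isometry of $L^2(\mu)$ onto $L^2(\pi)$, and it turns the $\lambda$-density of a signed measure into its $\pi$-density. It therefore carries $T_\lambda$ to $S$, and functions of $\lambda$-integral zero to functions of $\pi$-integral zero. Moreover (i) implies $\pi\ll P(x,\cdot)$ for all $x$. So part (a) follows from the next lemma, with $s=2$ and $K=\{f:\|f\|_2\le1,\ \int f\,d\pi=0\}$.

**Lemma 2.** *Suppose $\pi\ll P(x,\cdot)$ for all $x$, and let $1<s<\infty$. Let $K$ be a nonempty set of functions with $\|f\|_s\le1$ and $\int f\,d\pi=0$, such that $SK$ is precompact in $L^s(\pi)$. Then*

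$$\alpha=\sup_{f\in K}\|Sf\|_s<1.$$

**Proof.** We may assume $\alpha>0$. Choose $f_n\in K$ with $\|Sf_n\|_s\to\alpha$, and pass to a subsequence so that $Sf_n\to g$ in $L^s(\pi)$. Then $\|g\|_s=\alpha$ and $\int g\,d\pi=0$, so $g$ takes both signs on sets of positive measure. The same is true of $h=|g/\alpha|^{s-1}\operatorname{sgn}g$, which is just $g/\alpha$ when $s=2$. Let $1/r+1/s=1$. By (1), Hölder's inequality and Lemma 1,

$$\alpha=\langle g,h\rangle=\lim_n\langle Sf_n,h\rangle=\lim_n\langle f_n,Ph\rangle\le\|Ph\|_r<\|h\|_r=1. \tag{2}$$

This proves the lemma. ∎

For part (b), each function $S^j(u-1)$ has integral zero, so (a) can be iterated:

$$\|\nu P^n-\pi\|=\tfrac12\|S^{n-m}(u-1)\|_1\le\tfrac12\|S^{n-m}(u-1)\|_2\le\tfrac12\alpha^{n-m}\|u-1\|_2.$$

This completes the proof of Theorem 1.

**Remarks**

(I) The $L^s$ lemma of Baxter and Rosenthal is the case of Lemma 2 in which $K$ is the unit ball of a closed subspace. Their proof needs the extremal function $g$ to lie in $SK$. For this it uses the reflexivity of $L^s$, Alaoglu's theorem, the weak closedness of closed convex sets, and the weak continuity of $S$. In (2) it does not matter whether $g$ has a preimage, so all four drop out. Their second step, which proves $S(f^+)\wedge S(f^-)>0$ and estimates $(Sf)^+$ and $(Sf)^-$ separately, is replaced by the inequality $|Ph|<P|h|$.

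(II) The proof never uses the density $p$. For strictness in Lemma 1 it is enough that $\pi\ll P(x,\cdot)$ for all $x$ in some set of positive $\pi$-measure. Theorem 1 therefore holds, with the same proof, when (i) is weakened to this condition.

## 2. An Estimate Without Compactness

We turn to Theorem 2. Subtracting a constant from the kernel does not change its action on functions of integral zero. If the constant is small, the new kernel is negative only on a small set.

Let $q(x,y)=p(x,y)/\varphi(y)$ be the transition density with respect to $\pi$, and let $1/r+1/s=1$. For $0<\delta<1$ put

$$E_\delta=\{(x,y):q(x,y)<\delta\},\qquad \eta(\delta)=(\pi\times\pi)(E_\delta).$$

By (i), $\eta(\delta)\to0$ as $\delta\to0$. If $f\in L^s(\pi)$ has integral zero, then for almost every $y$,

$$Sf(y)=\int f(x)\,\big(q(x,y)-\delta\big)\,\pi(dx),\qquad\text{and}\qquad |q-\delta|\le q-\delta+2\delta\,\mathbf 1_{E_\delta}. \tag{3}$$

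Take absolute values and integrate over $y$. Since $\int q(x,y)\,\pi(dy)=1$, Hölder's inequality for $\pi\times\pi$ gives

$$\|Sf\|_1\le(1-\delta)\|f\|_1+2\delta\,\eta(\delta)^{1/r}\|f\|_s. \tag{4}$$

Choose $\delta$ with $\eta(\delta)^{1/r}\le\varepsilon/4$, and let $\beta=1-\delta/2$. Suppose $\|S^{n-1}f\|_1\ge\varepsilon\|f\|_s$. As $S$ increases neither norm, $\|S^jf\|_1\ge\varepsilon\|S^jf\|_s$ for $0\le j<n$. Applying (4) to $S^jf$ gives $\|S^{j+1}f\|_1\le\beta\|S^jf\|_1$ for these $j$, which proves (a). Part (b) is obtained from $f=u-1$, because $\|\nu P^{m+j}-\pi\|=\frac12\|S^jf\|_1$. This completes the proof of Theorem 2.

**Remarks**

(I) Baxter and Rosenthal require $\eta(\delta)^{1/r}\le\varepsilon/16$ and state the factor $1-\delta\varepsilon/4$. Only $\varepsilon\le1$ is of interest, and then $1-\delta/2$ is smaller.

(II) Formula (3) also gives a second proof of Theorem 1(a). It is a little longer than (2), but it uses no extremal function and it yields an explicit constant. Let $K=\{f:\|f\|_2\le1,\ \int f\,d\pi=0\}$. In place of (ii), assume only that $\{g^2:g\in SK\}$ is uniformly integrable, as it is when $SK$ is precompact in $L^2(\pi)$. (Hypotheses of this type are known to give spectral gaps; see Hino, 2000, and Gong and Wu, 2006.) We can then choose $M\ge1$, and next $\delta\in(0,1)$, so that for all $g\in SK$,

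$$\int_{\{|g|>M\}}g^2\,d\pi\le\frac14,\qquad \Big(\iint_{E_\delta}g(y)^2\,\pi(dx)\,\pi(dy)\Big)^{1/2}\le\frac1{64M^2}.$$

Let $f\in K$ and $g=Sf$, and suppose $\|g\|_2^2\ge\frac12$. Since $\|g\|_2^2\le M\|g\|_1+\frac14$, we have $\|f\|_1\ge\|g\|_1\ge1/(4M)$. By (3), the Cauchy–Schwarz inequality and Lemma 1,

$$\|g\|_2^2=\langle Sf,g\rangle\le\langle|f|,P|g|\rangle-\delta\|f\|_1\|g\|_1+\frac{2\delta}{64M^2}\le1-\frac{\delta}{32M^2}.$$

The final bound is trivial when $\|g\|_2^2<\frac12$. Hence Theorem 1 holds with $\alpha^2=1-\delta/(32M^2)$.
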